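\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{enumitem,float,algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\de}{^{\dagger}}
\newcommand{\Hd}{H_{f^{\delta}}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A short proof of the error estimates for primal--dual methods
with noisy data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Mirciu, Benning and Resmerita
on the Condat--V\~u algorithm for linear inverse problems with noisy data. The
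known argument first bounds the dual iterates by a discrete Bihari inequality
and then inserts this bound into a second summation. We observe instead that a
single energy, the Bregman distance to the saddle point plus the accumulated
error, has a square root that grows by at most a fixed multiple of the noise
level per step. This follows by completing a square, and it gives the theorem
with a smaller constant. The same proof covers the Banach space and entropic
versions, and the same square yields the norm estimate for the accelerated
primal--dual hybrid gradient method.
\end{abstract}

\section{Introduction}

Let $K\colon X\to Y$ be a bounded linear operator. We wish to approximate a
solution $u\de$ of
\begin{equation}\label{problem}
    \inf_{u\in X}\{R(u)+G(u)\}\quad\text{such that}\quad Ku=f,
\end{equation}
where $R$ and $G$ are convex and $G$ is smooth, from data $f^\delta$ with
$\|f-f^\delta\|\le\delta$. One replaces the constraint by a fidelity term
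$\Hd(Ku)$, which may encode $Ku=f^\delta$ or the Morozov constraint
$\|Ku-f^\delta\|\le\delta$. The resulting problem is then treated by finitely
many steps of the primal--dual hybrid gradient (PDHG) method \cite{CP11}, or of
its extension due to Condat and V\~u \cite{Condat,Vu}.

Mirciu, Benning and Resmerita \cite{MBR} analyzed this procedure for general
convex fidelities under a source condition. Their main theorem bounds the
Bregman error of the $n$-th ergodic average by a quantity of order
$1/n+\delta+\delta^2n$. It is proved in Hilbert spaces
\cite[Theorem 3.1]{MBR} and extended to Banach spaces
\cite[Theorem 6.2 and Proposition 6.4]{MBR}. A companion result
\cite[Theorem 4.5]{MBR} deals with accelerated PDHG.

The difficulty is that the noise adds a multiple of $\delta\|v^k-v\de\|$ to the
descent inequality. Here $v\de$ is the source element and the dual iterates
$v^k$ need not stay bounded. The established remedy has three stages. One sums
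the descent inequality without its error terms, bounds every $\|v^k-v\de\|$ by
the discrete Bihari lemma of Schmidt, Le Roux and Bach \cite[Lemma 1]{SLB}, and
returns to the descent inequality with these bounds. Rasch and Chambolle
\cite{RC} argue in this way for inexact primal--dual methods. Molinari,
Massias, Rosasco and Villa \cite{MMRV21} carried the argument over to noisy
equality constraints; see also \cite{MMRV24}. It is the route taken in
\cite{MBR}, where the lemma is also extended to general exponents. The short
proof of Lu and Yang \cite[Theorem 3]{LY} for inexact iterations assumes a
bounded primal--dual domain, so it does not apply here.

\subsection{Contributions}
We replace the three stages by the single chain of inequalities
\eqref{square}. To do so, we keep the two nonnegative terms that the first
stage discards. The error terms become part of the energy, so that one
estimate suffices. The distance between consecutive iterates pays for
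replacing $v^{k+1}$ by $v^k$ in the noise term, and what remains is a perfect
square. No Bihari or Gronwall lemma is used, the dual iterates are not
estimated beforehand, and the strict convexity lemma \cite[Lemma 6.1]{MBR} is
not needed. We recover all four results quoted above, with smaller constants.

The ingredients are familiar. The descent inequality comes from the proximal
point form of the method \cite{HY,CP16,MBR}, and our scaling of the accelerated
scheme follows \cite{CP11,Valkonen}. Absorbing an error into the distance
between consecutive iterates is a standard step in stochastic approximation,
see for instance \cite{Lan}. Perturbations have long been tracked through
unsquared distances \cite{Rockafellar}, and Liu and Hu \cite[Corollary 6]{LH}
use the square root of an energy for perturbed Douglas--Rachford splitting.
Final bounds in the form of a square appear in \cite{RC,MMRV21}, where they
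come from the Bihari lemma. Our contribution is to combine these devices so
that this lemma and the second summation disappear.

\subsection{Outline}
Section \ref{sec:prelim} lists the assumptions and Section \ref{sec:CV} proves
the main theorem. These two sections can be read on their own. Acceleration is
treated in Section \ref{sec:acc}, the two constrained fidelities in Section
\ref{sec:fid}, and Banach spaces in Section \ref{sec:Banach}.

\section{Preliminaries}\label{sec:prelim}

We write $D_g(x,y)=g(x)-g(y)-\langle\xi,x-y\rangle$, where $\xi$ is the
derivative of $g$ at $y$ or a specified subgradient. Pairs are abbreviated as
$w=(u,v)$, and likewise $w^k$ and $w\de$. Assume the following:
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $X,Y$ are real Hilbert spaces and $K\colon X\to Y$ is linear
and bounded.
\item\label{H2} $R$, $H_f$ and $\Hd$ are proper, convex and lower
semicontinuous.
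\item\label{H3} $G$ is proper, convex and Fr\'echet differentiable on its
domain, where it satisfies
$D_G(u,\tilde u)\le\frac L2\|u-\tilde u\|^2$.
\item\label{H4} The pair $w\de$ satisfies
$-K^*v\de\in\partial(R+G)(u\de)$ and $Ku\de=f\in\partial H_f^*(v\de)$.
\end{enumerate}
For problem \eqref{problem}, $H_f$ is the indicator function $i_{\{f\}}$. Then
$\partial H_f^*\equiv\{f\}$, and \ref{H4} is the usual source condition. The
noise enters through one of two conditions on the dual iterates $v^k$,
$k\ge1$, with a constant $C>0$:
\begin{enumerate}[label=(H\arabic*),start=5]
\item\label{H5}
$\langle\zeta^\delta-f,v\de-v^k\rangle\le C\delta\|v^k-v\de\|$ for a fixed
$\zeta^\delta\in\partial\Hd^*(v\de)$;
\item\label{H6}
$\Hd^*(v\de)-\Hd^*(v^k)+H_f^*(v^k)-H_f^*(v\de)\le C\delta\|v^k-v\de\|$.
\end{enumerate}
Conditions \ref{H1}--\ref{H4} are among the standing assumptions of
\cite{MBR}. Conditions \ref{H5} and \ref{H6} are its (A7) and (A8), the
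subgradient of $H_f^*$ used there being $Ku\de=f$. Its qualification condition
(A5) will not be needed.

The error to be estimated is
\[
\E(w):=D_{R+G}(u,u\de)+D_*(v),\qquad
D_*(v):=\begin{cases}
D_{\Hd^*}(v,v\de)&\text{under \ref{H5}},\\
D_{H_f^*}(v,v\de)&\text{under \ref{H6}},
\end{cases}
\]
with the subgradients $-K^*v\de$, $\zeta^\delta$ and $f$, respectively. Both
summands are convex and nonnegative. For $\xi\in\partial(R+G)(u)$ and
$\eta\in\partial\Hd^*(v^k)$, the subgradient inequality gives
\begin{align}
\langle\xi+K^*v\de,u-u\de\rangle&\ge D_{R+G}(u,u\de),\label{primal}\\
\langle\eta-f,v^k-v\de\rangle
&\ge\Hd^*(v^k)-\Hd^*(v\de)-\langle f,v^k-v\de\rangle\notag\\
&\ge D_*(v^k)-C\delta\|v^k-v\de\|,\label{dual}
\end{align}
where the last step is \ref{H5} or \ref{H6}, rearranged.

\section{The Condat--V\~u algorithm with noisy data in Hilbert spaces}
\label{sec:CV}

We consider the following iteration. As its formulation presupposes, the
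points $u^k$ lie in $\dom G$.

\begin{algorithm}[H]
\caption{Condat--V\~u iteration with data $f^\delta$}\label{alg:CV}
\begin{algorithmic}[1]
\State \textbf{Input:} $u^0,v^0$ and $\tau,\sigma>0$
\For{$k=0,1,2,\dots$}
\State $u^{k+1}\gets\prox_{\tau R}\big(u^k-\tau(K^*v^k+G'(u^k))\big)$
\State $v^{k+1}\gets\prox_{\sigma\Hd^*}\big(v^k+\sigma K(2u^{k+1}-u^k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The optimality conditions of the two proximal steps give
\begin{equation}\label{opt}
\begin{aligned}
\xi^{k+1}&:=\tfrac1\tau(u^k-u^{k+1})-K^*v^k-G'(u^k)+G'(u^{k+1})
   \in\partial(R+G)(u^{k+1}),\\
\eta^{k+1}&:=\tfrac1\sigma(v^k-v^{k+1})+K(2u^{k+1}-u^k)
   \in\partial\Hd^*(v^{k+1}).
\end{aligned}
\end{equation}
As in \cite{MBR}, put
$B(w)=\frac1{2\tau}\|u\|^2+\frac1{2\sigma}\|v\|^2-\langle v,Ku\rangle-G(u)$.
Its derivative is $\nabla B(w)=(u/\tau-K^*v-G'(u),\,v/\sigma-Ku)$, so that
\begin{equation}\label{fixed}
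\nabla B(w^k)-\nabla B(w^{k+1})
=\big(\xi^{k+1}+K^*v^{k+1},\ \eta^{k+1}-Ku^{k+1}\big).
\end{equation}
We now estimate the error of the ergodic averages
$\overline w^n=\frac1n\sum_{k=1}^nw^k$.

\begin{theo}\label{thm:main}
Assume \ref{H1}--\ref{H4}, one of \ref{H5} and \ref{H6}, and
$\tau(\sigma\|K\|^2+L)<1$. Let
$\nu=\frac1\sigma-\frac{\tau\|K\|^2}{1-\tau L}>0$. Then, for every $n\ge1$,
\begin{equation}\label{main}
\E(\overline w^n)\le\frac1nD_B(w\de,w^0)
+C\delta\sqrt{\frac{2D_B(w\de,w^0)}{\nu}}+\frac{C^2}{2\nu}\,\delta^2n .
\end{equation}
\end{theo}

\begin{proof}
\textbf{Step 1: Two standard inequalities.}
For $a=\|u-\tilde u\|$ and $b=\|v-\tilde v\|$, condition \ref{H3} and
minimization over $a$ give
\begin{equation}\label{coercive}
D_B(w,\tilde w)\ge\frac12\Big(\frac1\tau-L\Big)a^2-\|K\|ab+\frac{b^2}{2\sigma}
\ge\frac\nu2\|v-\tilde v\|^2 .
\end{equation}
Next, by the definition of $D_B$, then \eqref{fixed}, and then
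\eqref{primal}--\eqref{dual},
\begin{equation}\label{descent}
\begin{aligned}
&D_B(w\de,w^k)-D_B(w\de,w^{k+1})-D_B(w^{k+1},w^k)\\
&\qquad=\langle\nabla B(w^k)-\nabla B(w^{k+1}),w^{k+1}-w\de\rangle\\
&\qquad=\langle\xi^{k+1}+K^*v\de,u^{k+1}-u\de\rangle
       +\langle\eta^{k+1}-f,v^{k+1}-v\de\rangle\\
&\qquad\ge\E(w^{k+1})-C\delta\|v^{k+1}-v\de\|.
\end{aligned}
\end{equation}
In the second equality, the terms
$\pm\langle v^{k+1}-v\de,K(u^{k+1}-u\de)\rangle$ have cancelled.

\textbf{Step 2: Completing the square.}
Define the energy
\[
F_k:=D_B(w\de,w^k)+\sum_{j=1}^k\E(w^j),
\]
and note that $F_k\ge\frac\nu2\|v^k-v\de\|^2$ by \eqref{coercive}. Then
\begin{equation}\label{square}
\begin{aligned}
F_{k+1}&\le F_k+C\delta\|v^{k+1}-v\de\|-\frac\nu2\|v^{k+1}-v^k\|^2\\
&\le F_k+C\delta\|v^k-v\de\|+\frac{C^2\delta^2}{2\nu}
\ \le\ \Big(\sqrt{F_k}+\frac{C\delta}{\sqrt{2\nu}}\Big)^2 .
\end{aligned}
\end{equation}
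The first inequality is \eqref{descent} combined with \eqref{coercive}. The
second is the triangle inequality together with
$C\delta t-\frac\nu2t^2\le\frac{C^2\delta^2}{2\nu}$. The third is the lower
bound on $F_k$. Thus $\sqrt{F_k}$ grows by at most $C\delta/\sqrt{2\nu}$ per
step, and convexity of $\E$ yields
\[
n\,\E(\overline w^n)\le F_n
\le\Big(\sqrt{D_B(w\de,w^0)}+\frac{nC\delta}{\sqrt{2\nu}}\Big)^2 .
\]
Dividing by $n$ gives \eqref{main}.
\end{proof}

\begin{remark}
Under \ref{H5}, estimate \eqref{main} is that of \cite[Theorem 3.1]{MBR}, with
$n/2$ in place of $n+1$ in the $\delta^2$ term. Our $\nu$ is the supremum of
the values allowed by the proof given there. Under \ref{H6}, we obtain the
variant announced in \cite[Remark 4]{MBR}. In both cases, stopping at $n$ of
order $1/\delta$ gives $\E(\overline w^n)=O(\delta)$.
\end{remark}

\section{The accelerated PDHG algorithm with noisy data in Hilbert spaces}
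\label{sec:acc}

In this section $G=0$ and $R$ is $\gamma$-strongly convex for some
$\gamma>0$. In particular,
\begin{equation}\label{strong}
\langle\xi-\tilde\xi,u-\tilde u\rangle\ge\gamma\|u-\tilde u\|^2
\qquad\text{for }\xi\in\partial R(u),\ \tilde\xi\in\partial R(\tilde u).
\end{equation}

\begin{algorithm}[H]
\caption{Accelerated PDHG iteration \cite{CP11} with data $f^\delta$}
\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde u^0=u^0$, $v^0$ and $\tau_0,\sigma_0>0$ with
$\tau_0\sigma_0\|K\|^2<1$
\For{$k=0,1,2,\dots$}
\State $v^{k+1}\gets\prox_{\sigma_k\Hd^*}(v^k+\sigma_kK\tilde u^k)$
\State $u^{k+1}\gets\prox_{\tau_kR}(u^k-\tau_kK^*v^{k+1})$
\State $\theta_k\gets(1+2\gamma\tau_k)^{-1/2}$,\quad
$\tau_{k+1}\gets\theta_k\tau_k$,\quad $\sigma_{k+1}\gets\sigma_k/\theta_k$
\State $\tilde u^{k+1}\gets u^{k+1}+\theta_k(u^{k+1}-u^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

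The product $\rho=\tau_k\sigma_k$ does not depend on $k$. Set
\[
\beta=\frac{\rho}{1-\rho\|K\|^2},\qquad
A=\frac{\|u^0-u\de\|^2}{\tau_0^2}+\frac{\|v^0-v\de\|^2}{\rho}.
\]

\begin{theo}\label{thm:acc}
Assume \ref{H1}, \ref{H2}, \ref{H4}, \eqref{strong}, and one of \ref{H5} and
\ref{H6}. Then, for every $n\ge1$,
\begin{equation}\label{acc}
\|u^n-u\de\|\le\tau_n\sqrt A+\frac{C\sqrt\beta}{2\gamma}\,\frac{\delta}{\tau_n}.
\end{equation}
Moreover $\gamma n\tau_n\to1$. Hence, as $n\to\infty$ and uniformly in
$\delta$,
\begin{equation}\label{acc2}
\|u^n-u\de\|^2\le(1+o(1))\Big(\frac{A}{\gamma^2n^2}
+\frac{C\sqrt{\beta A}}{\gamma}\,\delta+\frac14C^2\beta\,\delta^2n^2\Big),
\end{equation}
which is $O(\delta)$ for $n$ of order $1/\sqrt\delta$.
\end{theo}

\begin{proof}
\textbf{Step 1: The descent inequality.}
We use the scaled variables
\[
x^k=\frac{u^k-u\de}{\tau_k},\qquad y^k=v^k-v\de,\qquad
d^{k+1}=\frac{u^{k+1}-u^k}{\tau_k},\qquad d^0=0 .
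\]
They satisfy $\tilde u^k-u\de=\tau_k(x^k+d^k)$ and
$u^{k+1}-u\de=\tau_k(x^k+d^{k+1})$, so that
$\|x^{k+1}\|^2=(1+2\gamma\tau_k)\|x^k+d^{k+1}\|^2$. Apply \eqref{strong} to
$-d^{k+1}-K^*v^{k+1}\in\partial R(u^{k+1})$ and $-K^*v\de\in\partial R(u\de)$.
Apply \eqref{dual} to
$K\tilde u^k-(y^{k+1}-y^k)/\sigma_k\in\partial\Hd^*(v^{k+1})$, dropping
$D_*\ge0$. After division by $\tau_k$ and polarization, the two inequalities
read
\begin{align*}
\tfrac12\big(\|x^{k+1}\|^2-\|x^k\|^2+\|d^{k+1}\|^2\big)
+\langle y^{k+1},K(x^k+d^{k+1})\rangle&\le0,\\
\tfrac1{2\rho}\big(\|y^{k+1}\|^2-\|y^k\|^2+\|y^{k+1}-y^k\|^2\big)
-\langle y^{k+1},K(x^k+d^k)\rangle&\le\tfrac{C\delta}{\tau_k}\|y^{k+1}\|.
\end{align*}
Their left-hand sides add up to $F_{k+1}-F_k+Q(d^k,y^k-y^{k+1})$, where now
\[
F_k:=\tfrac12\|x^k\|^2+Q(d^k,y^k),\qquad
Q(d,y):=\tfrac12\|d\|^2+\langle y,Kd\rangle+\tfrac1{2\rho}\|y\|^2
\ge\tfrac1{2\beta}\|y\|^2 .
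\]

\textbf{Step 2: Completing the square.}
Since $F_k\ge\frac1{2\beta}\|y^k\|^2$, the chain \eqref{square} applies with
$1/\beta$ for $\nu$ and $C\delta/\tau_k$ for $C\delta$:
\[
F_{k+1}\le F_k+\frac{C\delta}{\tau_k}\|y^{k+1}\|
-\frac1{2\beta}\|y^{k+1}-y^k\|^2
\le\Big(\sqrt{F_k}+\frac{C\delta}{\tau_k}\sqrt{\frac\beta2}\Big)^2 .
\]
Therefore
$\|x^n\|\le\sqrt{2F_n}\le\sqrt A+C\delta\sqrt\beta\sum_{k<n}\tau_k^{-1}$.
The step size rule says that
$\tau_{k+1}^{-2}-\tau_k^{-2}=2\gamma\tau_k^{-1}$, so the last sum is at most
$1/(2\gamma\tau_n^2)$. This proves \eqref{acc}.

The same rule gives
$\tau_{k+1}^{-1}-\tau_k^{-1}=2\gamma\theta_k/(1+\theta_k)\ge\gamma\theta_0$.
Hence $\tau_k\to0$ and $\theta_k\to1$. These differences then tend to
$\gamma$, so $\gamma n\tau_n\to1$. Squaring \eqref{acc} gives \eqref{acc2}.
\end{proof}

\begin{remark}
The asymptotic upper bound of \cite[Theorem 4.5]{MBR} is \eqref{acc2} with
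$\frac12$ in place of $\frac14$.
\end{remark}

\section{Particular data fidelities}\label{sec:fid}

For completeness, we check as in \cite[Section 5]{MBR} that the constrained
problems satisfy both noise conditions. Let $H_f=i_{\{f\}}$, and let $\Hd$ be
the indicator function of the closed ball with center $f^\delta$ and radius
$r$. Then
\[
\Hd^*(v)-H_f^*(v)=\langle v,f^\delta-f\rangle+r\|v\|
\]
is convex and $(\delta+r)$-Lipschitz, so its subgradients $\zeta^\delta-f$ have
norm at most $\delta+r$. Thus \ref{H5} and \ref{H6} hold with $C=1$ for the
equality constraint ($r=0$), and with $C=2$ for Morozov regularization
($r=\delta$).

\section{The Condat--V\~u algorithm with noisy data in Banach spaces}
\label{sec:Banach}

The proof of Theorem \ref{thm:main} uses only duality pairings and the triangle
inequality. To transfer it to Banach spaces, with dual variables in $Y^*$, it
suffices to check \eqref{opt}--\eqref{fixed} and \eqref{coercive} for
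\[
B(w)=\tfrac1\tau\varphi(u)+\tfrac1\sigma\psi(v)-\langle v,Ku\rangle-G(u),
\]
where $\varphi$ and $\psi$ take the place of the halved squared norms. We may
assume $B(w\de)<\infty$, since otherwise the bounds below are infinite.

\subsection{Reflexive Banach spaces}

Let $X,Y$ be nonzero reflexive Banach spaces, let $K\colon X\to Y$ be linear
and bounded, and let $p,q>1$ be conjugate exponents. In \ref{H3}, the bound
becomes $D_G(u,\tilde u)\le\frac Lp\|u-\tilde u\|^p$. We add:
\begin{enumerate}[label=(H\arabic*),start=7]
\item\label{H7} The functions $\varphi$ on $X$ and $\psi$ on $Y^*$ are proper,
convex and lower semicontinuous. They are G\^ateaux differentiable on the
interiors of their domains, which contain $\dom\partial R$ and
$\dom\partial\Hd^*$, respectively. For some $\mu_1,\mu_2>0$,
\[
D_\varphi(u,\tilde u)\ge\frac{\mu_1}p\|u-\tilde u\|^p,\qquad
D_\psi(v,\tilde v)\ge\frac{\mu_2}q\|v-\tilde v\|^q
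\]
wherever these distances are defined.
\end{enumerate}
Starting from $u^0\in\dom\partial R$ and $v^0\in\dom\partial\Hd^*$, the
iteration is
\begin{equation}\label{alg:Banach}
\begin{aligned}
u^{k+1}&\in\argmin_u\big\{R(u)+\langle G'(u^k)+K^*v^k,u\rangle
   +\tfrac1\tau D_\varphi(u,u^k)\big\},\\
v^{k+1}&\in\argmin_v\big\{\Hd^*(v)-\langle v,K(2u^{k+1}-u^k)\rangle
   +\tfrac1\sigma D_\psi(v,v^k)\big\}.
\end{aligned}
\end{equation}
Assumptions (A10) and (A11) of \cite{MBR} imply \ref{H7}. They also ensure that
the minimizers exist and are unique. Our estimate holds for any sequence
satisfying \eqref{alg:Banach}.

It is a classical fact that uniform convexity of power type less than $2$ is
impossible. As a consequence, only one pair of exponents has to be considered.

\begin{lemma}\label{lem:exponent}
Condition \ref{H7} implies $p=q=2$.
\end{lemma}
\begin{proof}
Choose a segment $[x,x+h]$ with $h\ne0$ in the interior of $\dom\varphi$, and
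let $x_i=x+ih/N$. For every $N\ge1$,
\[
\langle\varphi'(x+h)-\varphi'(x),h\rangle
=N\sum_{i=0}^{N-1}\big(D_\varphi(x_{i+1},x_i)+D_\varphi(x_i,x_{i+1})\big)
\ge\frac{2\mu_1}p\|h\|^pN^{2-p}.
\]
Hence $p\ge2$. In the same way $q\ge2$, and the exponents are conjugate.
\end{proof}

\begin{theo}\label{thm:Banach}
Assume \ref{H2}--\ref{H4}, \ref{H7}, one of \ref{H5} and \ref{H6}, and
$\tau(\sigma^{p-1}\|K\|^p+\mu_2^{p-1}L)<\mu_1\mu_2^{p-1}$. Then the iterates
\eqref{alg:Banach} satisfy \eqref{main} with
$\nu=\frac{\mu_2}\sigma-\frac{\tau\|K\|^2}{\mu_1-\tau L}>0$. In particular, the
estimate of \cite[Theorem 6.2]{MBR},
\begin{equation}\label{Banach}
\E(\overline w^n)\le\frac1nD_B(w\de,w^0)
+C\Big(\frac{pq}\nu D_B(w\de,w^0)\Big)^{1/q}\delta
+\frac{\bar C^pq^{p/q}}{\nu^{p/q}}\,\delta^pn^{p-1},
\end{equation}
holds for every $n\ge1$ with $\bar C=C/2$.
\end{theo}
\begin{proof}
The functions $\varphi$ and $\psi$ are continuous at $u^0\in\dom R$ and
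$v^0\in\dom\Hd^*$, so the subdifferential sum rule applies to
\eqref{alg:Banach}. It shows that the iterates remain in
$\dom\partial R\times\dom\partial\Hd^*$. It also gives \eqref{opt}, with
$\varphi'(u^k)-\varphi'(u^{k+1})$ and $\psi'(v^k)-\psi'(v^{k+1})$ in place of
$u^k-u^{k+1}$ and $v^k-v^{k+1}$. Hence \eqref{fixed} holds. By Lemma
\ref{lem:exponent}, and with $a,b$ as in \eqref{coercive},
\[
D_B(w,\tilde w)\ge\frac12\Big(\frac{\mu_1}\tau-L\Big)a^2-\|K\|ab
+\frac{\mu_2}{2\sigma}b^2\ge\frac\nu2b^2 .
\]
The proof of Theorem \ref{thm:main} now applies unchanged, and \eqref{main}
implies \eqref{Banach} because $p=q=2$.
\end{proof}

\begin{remark}
One can also reach \eqref{Banach} without Lemma \ref{lem:exponent}. For general
exponents, Young's inequality gives
$D_B(w,\tilde w)\ge\frac{\nu_0}q\|v-\tilde v\|^q$, where
$\nu_0=\mu_2/\sigma-\|K\|^q(\mu_1/\tau-L)^{1-q}$ is positive by the step size
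condition. By \eqref{descent}, the energy of Section \ref{sec:CV} satisfies
$F_{k+1}\le F_k+\kappa F_{k+1}^{1/q}$ with $\kappa=C\delta(q/\nu_0)^{1/q}$. It
follows that $F_{k+1}^{1/p}\le F_k^{1/p}+\kappa$: this is clear if
$F_{k+1}\le F_k$, and otherwise one divides by $F_{k+1}^{1/q}$. Therefore
\[
n\,\E(\overline w^n)\le\big(F_0^{1/p}+n\kappa\big)^p
\le F_0+p\,2^{p-1}\big(n\kappa F_0^{1/q}+(n\kappa)^p\big).
\]
This is \eqref{Banach} for suitable $\nu,\bar C>0$ independent of $n$ and
$\delta$.
\end{remark}

\subsection{A non-reflexive case: entropic PDHG}

Let $K\colon L^1(\Omega)\to L^2(\Gamma)$ be linear and bounded, where
$\Omega,\Gamma\subset\mathbb R^2$ are measurable. Take $G=0$ and $R=i_\Delta$,
with $\Delta$ the set of probability densities on $\Omega$. For
$\varphi(u)=\int_\Omega u\ln u$ and $\psi=\frac12\|\cdot\|_2^2$, the dual step
is that of Algorithm \ref{alg:CV} and the primal step is
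\[
u^{k+1}=u^ke^{-\tau K^*v^k}/Z_k,\qquad Z_k=\int_\Omega u^ke^{-\tau K^*v^k}.
\]
The starting point $u^0\in\Delta$ is taken in $\dom\partial\varphi$, that is,
$\ln u^0\in L^\infty(\Omega)$.

\begin{prop}\label{prop:entropic}
Assume \ref{H2}, \ref{H4}, one of \ref{H5} and \ref{H6}, and
$\tau\sigma\|K\|^2<1$. Then \eqref{main} holds with
$\nu=\frac1\sigma-\tau\|K\|^2$, where $D_B$ is formed with
$\varphi'(u^k):=1+\ln u^k$.
\end{prop}
\begin{proof}
Since $K^*v^k\in L^\infty(\Omega)$, induction gives
$\varphi'(u^k)\in L^\infty(\Omega)$ for all $k$. The function
$\xi^{k+1}=\frac1\tau(\varphi'(u^k)-\varphi'(u^{k+1}))-K^*v^k
=\frac1\tau\ln Z_k$ is constant, so it lies in $\partial i_\Delta(u^{k+1})$.
Thus \eqref{opt} and \eqref{fixed} carry over. Pinsker's inequality states
that $D_\varphi(u,u^k)=\int_\Omega u\ln(u/u^k)\ge\frac12\|u-u^k\|_1^2$ for
$u\in\Delta$. It gives \eqref{coercive} for the pairs $(w\de,w^k)$ and
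$(w^{k+1},w^k)$, which are the only ones used. The first equality in
\eqref{descent} is algebraic and needs no differentiability, so the proof of
Theorem \ref{thm:main} applies.
\end{proof}

This recovers the estimate of \cite[Proposition 6.4]{MBR}, whose last term is
printed there without its factor $\delta$.

\section*{Conclusions}

The noisy-data estimates of \cite{MBR} require only one addition to the usual
exact-data argument, namely the square completed in \eqref{square}. This step
is the same for constant and accelerated step sizes, and for Euclidean and
Bregman geometries.

\end{document}
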